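# Optimal k-Cardinality Trees That Omit Few Nodes

Claude

*Autonomous unpublished manuscript*

The k-Cardinality Tree problem asks for a minimum weight tree with exactly $k$ edges in a weighted graph on $n$ nodes. Such a tree leaves out $d=n-1-k$ nodes, so it can be found by at most $n^d$ minimum spanning tree computations. We ask when $d$ can be removed from the exponent.

We solve the problem in time $g(d,h)\,n^{O(1)}$ on graphs that contain no subdivision of $K_h$, which include planar graphs and graphs of bounded degree. The algorithm is deterministic and accepts arbitrary real edge and node weights. The function $g$ is computable, but very large. Every subgraph-closed class outside this result contains a subdivision of every graph. If such subdivisions can be constructed in polynomial time, the problem is W[1]-hard in $d$ on that class. For maximum degree $\Delta$ and integer edge weights of absolute value at most $W$, we also compute the optimal value in randomized time $2^{O(d\Delta)}(nW)^{O(1)}$.

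Additional Key Words and Phrases: Exact algorithm, k-cardinality tree, fixed-parameter tractability, topological minors, cycle space

## 1. INTRODUCTION

An instance of the *k-Cardinality Tree problem* (KCT) consists of a simple graph $G=(V,E)$ with $n$ nodes and $m$ edges, weights $w:E\to\mathbb R$, and an integer $k$. The task is to find a lightest tree in $G$ with exactly $k$ edges. In the all-weighted variant (AKCT), the tree also pays a weight $w'(v)\in\mathbb R$ for each of its nodes. The problem is NP-hard [Ravi et al. 1996].

Chimani et al. [2009] solved the standard benchmark instances by Branch-and-Cut. In their Remark 6.1 they set aside the two extreme benchmark cardinalities, $k=2$ and $k=n-2$, because enumeration handles both. The first observation extends to all small $k$, since color-coding [Alon et al. 1995] gives time $2^{O(k)}n^{O(1)}$. The second rests on trying each node as the omitted one, and for $d=n-1-k$ omitted nodes this takes time $n^{d+O(1)}$. We ask whether this end of the range is also *fixed-parameter tractable* (FPT), that is, solvable in time $g(d)\,n^{O(1)}$.

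We know of no earlier study of this question. For $d=1$, the enumeration can be replaced by faster methods [Chin and Houck 1978; Nardelli et al. 2004]. The recent exact algorithms of Hajiaghayi and Mittal [2026] apply to every $k$, but their running time is measured in $n$ rather than $d$. Gutin et al. [2019] study deletions that preserve connectivity, where the remaining graph does not have to be spanned cheaply.

The closest result is due to Pilipczuk et al. [2022]. They show that first-order logic with connectivity predicates is tractable on graphs excluding a topological minor, and essentially on no other subgraph-closed classes. In particular, one can decide there whether $d$ nodes from a given set can be deleted without disconnecting the graph. The KCT objective, however, is a real-weighted sum of the *numbers* of components of $m$ different subgraphs, which that logic does not express. Representative families in linear matroids [Marx 2009; Fomin et al. 2016] do not apply directly either, since a node may have arbitrarily many edges.

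In this paper we show that the boundary found by Pilipczuk et al. also governs the weighted problem. The AKCT is FPT in $d+h$ on graphs without a subdivision of $K_h$ (Theorem 5.1). Conversely, the KCT is W[1]-hard on every class in which subdivisions of all graphs can be constructed in polynomial time (Theorem 6.1).

The main difficulty is that deletions interact over long distances, as two opposite nodes of a cycle do, and that the interacting sets change with the weight threshold. We show that, for a suitable sequence of candidate sets, one space of bounded dimension describes almost all of these interactions at all thresholds simultaneously. This lets us discard a candidate, in the spirit of the irrelevant vertex technique of Robertson and Seymour [1995].

Section 2 expresses the interactions in the cycle space, and Section 3 bounds their dimension. Section 4 derives an exchange property. Section 5 gives the resulting algorithm, and a faster randomized one for bounded degree and small integer weights. Section 6 contains the hardness result.

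## 2. CYCLE SPACE APPROACH

### 2.1 Transformation into a Node Deletion Problem

We assume $d\ge1$. Sort the edges $e_1,\dots,e_m$ by nondecreasing weight, and call $\theta$ the *rank* of $e_\theta$. Let $G_\theta$ consist of all nodes and the edges of rank at most $\theta$. Write $c(H)$ for the number of components of $H$, and put $\gamma_\theta=w(e_{\theta+1})-w(e_\theta)\ge0$ for $\theta<m$.

Suppose that $G-D$ is connected. Kruskal's algorithm on $G-D$ selects exactly $c(G_\theta-D)-1$ edges of rank above $\theta$. This gives a well-known formula.

**Observation 2.1.** *If $|D|=d$ and $G-D$ is connected, then a minimum spanning tree of $G-D$ has edge weight $k\,w(e_1)+\sum_{\theta<m}\gamma_\theta\,(c(G_\theta-D)-1)$.*

Put $\gamma_m=1+n\sum_{\theta<m}\gamma_\theta+2\sum_v|w'(v)|$. For every $D\subseteq V$ define

$$f(D)=-w'(D)+\sum_{\theta=1}^m\gamma_\theta\,c(G_\theta-D).\tag{1}$$

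By the choice of $\gamma_m$, a $d$-set that leaves a connected graph has smaller value than any $d$-set that does not. It therefore suffices to minimize $f$ over all $d$-sets.

Sections 2.2 to 4 use only that the ranks are distinct and that $\gamma\ge0$. Their results thus also apply to any graph $G-S$ with the inherited ranks and the same $\gamma$. The objective of that instance is $D\mapsto f(D\cup S)+w'(S)$.

### 2.2 Interaction of Two Deletions

We identify edge sets with vectors in $\mathbb F_2^E$ and write $\mathcal Z(H)$ for the cycle space of a subgraph $H$. For $P\subseteq V$ let

$$U_\theta(P)=\mathcal Z(G_\theta-P)^\perp .$$

Thus $\xi\in U_\theta(P)$ means that $P$ meets every cycle of $G_\theta$ that has an odd number of edges in $\xi$. The space $U_\theta(P)$ shrinks as $\theta$ grows, and it grows with $P$. In particular it contains $U_\theta(\emptyset)$.

Two node sets are *separate* if they are disjoint and no edge of $G$ joins them.

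**Lemma 2.2.** *If $P$ and $Y$ are separate, then*

$$f(Y\cup P)=f(Y)+f(P)-f(\emptyset)+\sum_\theta\gamma_\theta\,\dim\frac{U_\theta(P)\cap U_\theta(Y)}{U_\theta(\emptyset)} .$$

*Proof.* Fix $\theta$ and let $\beta(D)=\dim\mathcal Z(G_\theta-D)$. Since $\mathcal Z(G_\theta-P)\cap\mathcal Z(G_\theta-Y)=\mathcal Z(G_\theta-P-Y)$, the quotient has dimension

$$\beta(P\cup Y)-\beta(P)-\beta(Y)+\beta(\emptyset).$$

Every graph $H$ satisfies $c(H)=\dim\mathcal Z(H)-|E(H)|+|V(H)|$. As $P$ and $Y$ are separate, the node and edge counts cancel in this alternating sum, so we may replace $\beta(D)$ by $c(G_\theta-D)$. The claim follows from (1). ∎

## 3. SMALL COVERS

We say that a subspace $C\subseteq\mathbb F_2^E$ *covers* a tuple $(Q_1,\dots,Q_s)$ of node sets if

$$\bigcap_iU_\theta(Q_i)\subseteq C+U_\theta(\emptyset)\qquad\text{for every }\theta .$$

The same space $C$ has to serve all thresholds. We obtain covers from the following criterion.

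**Lemma 3.1.** *Let $\Gamma\subseteq\mathbb F_2^E$ be a subspace with $\mathcal Z(G_\theta)\subseteq\Gamma+\sum_i\mathcal Z(G_\theta-Q_i)$ for every $\theta$. Then a cover of $(Q_1,\dots,Q_s)$ of dimension at most $\dim\Gamma$ can be computed from $\Gamma$ in polynomial time.*

*Proof.* Let $A_\theta=\bigcap_iU_\theta(Q_i)$, and let $\rho(\xi)$ be the functional $\langle\xi,\cdot\rangle$ restricted to $\Gamma$. We have $\rho(A_m)\subseteq\dots\subseteq\rho(A_1)$. Choose a basis of $\rho(A_m)$ and extend it along this chain. Lift each vector chosen at stage $\theta$ to $A_\theta$, and let $C$ be the span of the lifts.

For $\xi\in A_\theta$ there is then a vector $\xi'\in C\cap A_\theta$ with $\rho(\xi')=\rho(\xi)$. The sum $\xi+\xi'$ is orthogonal to $\Gamma$ and to every $\mathcal Z(G_\theta-Q_i)$. Hence it lies in $U_\theta(\emptyset)$. ∎

### 3.1 Three Disjoint Sets

Two nodes can interact in arbitrarily many dimensions, as the graphs $K_{2,n}$ show. In contrast, the part shared by three disjoint small sets is bounded in every graph.

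**Lemma 3.2.** *Any three pairwise disjoint sets $P_1,P_2,P_3$ of at most $p$ nodes have a cover of dimension at most $r:=\binom{3p}2$, computable in polynomial time.*

*Proof.* Let $S=P_1\cup P_2\cup P_3$. For each pair of nodes of $S$, consider the paths between them that have no inner node in $S$. If there are any, choose a representative whose largest rank is minimal. Let $\Gamma$ be the span of the representatives.

A cycle of $G_\theta$ with at most one node in $S$ avoids some $P_i$. Any other cycle of $G_\theta$ is a sum of paths $Q$ of the above kind. The representative $Q^*$ of such a path also lies in $G_\theta$. The vector $Q+Q^*\in\mathcal Z(G_\theta)$ meets at most two nodes of $S$, so it belongs to some $\mathcal Z(G_\theta-P_i)$. Now apply Lemma 3.1. ∎

### 3.2 Cells

Let $H$ be a subgraph of $G$ and $R\subseteq V(H)$ a set of *roots*. Identify all roots and take the minimum spanning forest with respect to the ranks. Denote it by $F(H,R)$, regarded as a forest in $H$. Each component contains at most one root, and the component of a root is its *cell*.

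An edge belongs to this forest if and only if, after the identification, its ends are not connected by edges of smaller rank. This implies:

(F1) If $u$ is connected to a root in $H$ by edges of rank at most $\theta$, then $u$ lies in a cell, and its path to the root of that cell uses only such edges.

(F2) If $Y\cap R=\emptyset$, then $F(H,R)-Y\subseteq F(H-Y,R)$.

(F3) If $R'\subseteq R$, then $F(H,R)\subseteq F(H,R')$.

Let $Y\cap R=\emptyset$. We say that $Y$ *touches* $z\in R$ with respect to $R$ if the cell of $z$ in $F(G-Y,R)$ contains a neighbor of $Y$. By (F3), a touched root remains touched when other roots are dropped from $R$.

**Lemma 3.3.** *Suppose that $|Y|\le d$ and that $Y$ touches at most $s$ roots of $R$. Let $R^\circ$ be the set of untouched roots. Then $(Y,R^\circ)$ has a cover of dimension at most $d^2(s+1)^2$.*

*Proof.* A *$Y$-path* is an oriented path from some $y\in Y$ to some $y'\in Y$ with no inner node in $Y$. We allow $y=y'$, in which case it is a cycle. If it contains no root, its *type* is $(y,y')$. Otherwise its first and last inner nodes lie in cells of $F(G-Y,R)$ with touched roots $z$ and $z'$, and its type is $(y,z,y',z')$.

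There are at most $d^2(s+1)^2$ types. For each type that occurs, choose a representative whose largest rank is minimal, and let $\Gamma$ be their span. Every cycle either avoids $Y$ or is a sum of $Y$-paths. By Lemma 3.1, it suffices to show

$$Q+Q^*\in\mathcal Z(G_\theta-Y)+\mathcal Z(G_\theta-R^\circ)$$

for every $Y$-path $Q$ in $G_\theta$ and its representative $Q^*$, which also lies in $G_\theta$. For type $(y,y')$ this holds because both paths avoid $R$.

For type $(y,z,y',z')$, let $b$ and $b^*$ be the first inner nodes of $Q$ and $Q^*$. Both are connected to roots in $G_\theta-Y$. By (F1), their paths to $z$ within the cell lie in $G_\theta-Y$. These paths contain no root other than $z$. Together with the edges $yb$ and $yb^*$, they sum to a vector $K\in\mathcal Z(G_\theta-R^\circ)$.

Define $K'$ in the same way at the other ends. In $Q+Q^*+K+K'$ all edges at $Y$ cancel, so this vector lies in $\mathcal Z(G_\theta-Y)$. ∎

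### 3.3 Nodes That Reach Many Cells

From here through Section 5.1, **$G$ contains no subdivision of $K_h$**. Put $\ell=2h^2$ and $t=d\ell$.

**Lemma 3.4.** *Given $R$, one can compute in polynomial time a set $X(R)$ of at most $h\,2^{|R|}$ nodes with the following property. Every $Y\subseteq V\setminus R$ with $|Y|\le d$ that touches at least $t$ roots meets $X(R)$.*

*Proof.* Let $F=F(G,R)$, and regard its cells as rooted trees. Say that a node $y\notin R$ *reaches* $L\subseteq R$ if, for each $z\in L$, some edge of $G$ joins the cell of $z$ either to $y$ or to the subtree of a child of $y$. The children used for different roots must be different. Let $X(R)$ consist of the nodes that reach some set of $\ell$ roots. Membership is a bipartite matching problem.

*The hitting property.* Let $z$ be touched by $Y$, and let $B$ be the component of $z$ in $F-Y$. If $B$ contains a neighbor of some $y\in Y$, assign $z$ to $y$.

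Otherwise the cell of $z$ in $F(G-Y,R)$ is larger than $B$. By (F2), it contains another component $B'$ of $F-Y$ that is joined to $B$ by an edge. The set $B'$ lies in a cell of $F$ and contains no root. Its top node is therefore a child of some $y\in Y$, and we assign $z$ to $y$.

Different roots give different sets $B'$, and hence different children. Some $y\in Y$ is assigned at least $\ell$ roots, and this node lies in $X(R)$.

*The size bound.* Suppose that distinct nodes $y_1,\dots,y_h$ reach the same $\ell$-set $L$. Drop from $L$ the at most $h$ roots whose cells contain some $y_i$. Also drop the at most $h(h-1)$ roots for which the child subtree used by some $y_i$ contains some $y_j$. At least $h^2$ roots remain.

Their cells and the child subtrees used for them avoid $y_1,\dots,y_h$ and are pairwise disjoint. Indeed, the child subtrees lie in cells that contain some $y_i$, and if one of them properly contained another, it would contain some $y_j$.

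Give each pair $\{i,j\}$ its own remaining root. Join $y_i$ to $y_j$ through the cell of this root and the child subtrees that $y_i$ and $y_j$ use for it. This yields a subdivision of $K_h$, a contradiction. So each $\ell$-set is reached by fewer than $h$ nodes. ∎

## 4. AN EXCHANGE PROPERTY

In this section a *sequence* is a list $P_1,P_2,\dots$ of pairwise disjoint sets, each of at most $p$ nodes. We call these sets, and also their indices, *members*.

We say that one can *extract* a subsequence with some property if the following holds for computable functions $N$ and $g$ of $(d,p,h,M)$. Given a sequence of length $N$, one can find a subsequence of length $M$ with that property in time $g\cdot n^{O(1)}$.

All properties below are inherited by subsequences, so any bounded number of extractions can be performed in succession. Whenever we use Ramsey's theorem, the monochromatic subsequence is found by exhaustive search.

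### 4.1 Three Extractions

**Lemma 4.1.** *One can extract a subsequence, together with a set $X$ of at most $h\,2^{pt}$ nodes, such that the following holds. Let $|Y|\le d$ and $Y\cap X=\emptyset$, and let $J$ be any set of members disjoint from $Y$. With respect to the roots $\bigcup_{j\in J}P_j$, fewer than $(d+1)t$ members of $J$ contain a root touched by $Y$.*

*Proof.* For a set $A$ of $t$ members, let $X_A=X(\bigcup_{j\in A}P_j)$. Split each set of $3t$ members into consecutive blocks $A_1<A_2<A_3$ of size $t$. Color it blue if $X_{A_2}\cap X_{A_3}\subseteq X_{A_1}$, and red otherwise.

A sufficiently long subsequence cannot be entirely red. To see this, cut it into blocks $A$ of size $t$. The sets $X_A$ have bounded size, so by the sunflower lemma [Erdős and Rado 1960] three of them have equal pairwise intersections. The three blocks form a blue set.

Ramsey's theorem therefore gives a long blue subsequence. Let $X=X_A$ for its first $t$ members $A$, and drop these members.

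Suppose that $(d+1)t$ members of $J$ contain touched roots, and split them into $d+1$ consecutive blocks. By (F3) and Lemma 3.4, $Y$ meets $X_{A'}$ for each of these blocks $A'$. Some node of $Y$ lies in two of these sets and hence in $X$, a contradiction. ∎

**Lemma 4.2.** *One can extract a subsequence, together with a space $C$ of dimension at most $2r$, such that for all $\theta$ and $\xi$: if $\xi\in U_\theta(P_j)$ for five members $j$, then $\xi\in C+U_\theta(\emptyset)$.*

*Proof.* Call $\{j:\xi\in U_\theta(P_j)\}$ the *support* of $(\xi,\theta)$. It is unchanged when an element of $U_\theta(\emptyset)$ is added to $\xi$. For fixed $\xi$, the supports form a chain under inclusion.

Color $j_1<\dots<j_7$ red if some support contains $j_2,\dots,j_6$ but neither $j_1$ nor $j_7$, and blue otherwise. A vector space is never the union of two proper subspaces. So the color is red exactly if, for some $\theta$, the space $\bigcap_{i=2}^6U_\theta(P_{j_i})$ is contained in neither $U_\theta(P_{j_1})$ nor $U_\theta(P_{j_7})$. This can be tested in polynomial time.

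Consider an entirely red subsequence

$$a_1<\dots<a_s<b_1<b_2<b_3<c_1<\dots<c_s .$$

For all $u<v$, some pair $(\xi_{uv},\theta_{uv})$ has a support that contains $a_v,b_1,b_2,b_3,c_u$ and misses $a_u$ and $c_v$. By Lemma 3.2, we may take all $\xi_{uv}$ from one cover of $(P_{b_1},P_{b_2},P_{b_3})$, which has at most $2^r$ elements.

If $s$ is large in terms of $r$, Ramsey's theorem gives $u<v<v'$ with $\xi_{uv}=\xi_{vv'}$. The first of the two supports contains $a_v$ and misses $c_v$. The second contains $c_v$ and misses $a_v$. This contradicts the chain property.

Hence there is a long blue subsequence. Let $C$ be the sum of the covers of its first three and its last three members, and drop these six. A support that contains five of the remaining members must contain the whole first triple or the whole last triple. In both cases $\xi\in C+U_\theta(\emptyset)$. ∎

For a space $C$, put $C_\theta(P)=C\cap U_\theta(P)$ and

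$$\varphi_Y(P)=f(P)+\sum_\theta\gamma_\theta\dim\bigl(C_\theta(P)\cap C_\theta(Y)\bigr).$$

**Lemma 4.3.** *Given $C$ of dimension $q\le2r$, one can extract a subsequence with the following property. For every $Y\subseteq V$ and every member $i$, the inequality $\varphi_Y(P_j)\le\varphi_Y(P_i)$ holds for all members $j<i$ or for all members $j>i$.*

*Proof.* For each $j$, refine the chain of spaces $C_\theta(P_j)$ to a complete flag $0=L_0\subset\dots\subset L_q=C$. The number of flags is bounded in terms of $q$, so we may assume that all members have the same one.

For $1\le s\le q$, let $\alpha_s(j)$ be the sum of $\gamma_\theta$ over all $\theta$ with $L_s\subseteq C_\theta(P_j)$. Let $\sigma_s(Y)$ be the sum of $\gamma_\theta$ over all $\theta$ for which $C_\theta(Y)$ meets $L_s\setminus L_{s-1}$. Both conditions hold on initial segments of the thresholds. Moreover, $\dim(C_\theta(P_j)\cap C_\theta(Y))$ is the number of $s$ for which both hold at $\theta$. Since $\gamma\ge0$, we obtain

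$$\varphi_Y(P_j)=f(P_j)+\sum_{s=1}^q\min\{\alpha_s(j),\sigma_s(Y)\}
=\min_{I\subseteq\{1,\dots,q\}}\Bigl(\psi_I(j)+\sum_{s\notin I}\sigma_s(Y)\Bigr),$$

where $\psi_I(j)=f(P_j)+\sum_{s\in I}\alpha_s(j)$ does not depend on $Y$.

By Ramsey's theorem, we can pass to a subsequence on which each of the $2^q$ functions $\psi_I$ is monotone. Given $Y$ and $i$, choose a set $I$ that attains the minimum for $i$. On one side of $i$ we have $\psi_I(j)\le\psi_I(i)$ throughout, and hence $\varphi_Y(P_j)\le\varphi_Y(P_i)$. ∎

### 4.2 The Exchange Theorem

**Theorem 4.4.** *There is a computable number $\eta=\eta(d,p,h)$ such that one can extract a subsequence with the following property. Let $|Y|\le d$, and let $P_i$ be a member separate from $Y$. Then*

$$f(Y\cup P_j)\le f(Y\cup P_i)\tag{2}$$

*holds for all but at most $\eta$ members $j<i$, or for all but at most $\eta$ members $j>i$.*

*Proof.* We build a family $\mathcal S$ of node sets, starting with $\{\emptyset\}$. For each $S\in\mathcal S$, we drop the members that meet $S$ and apply Lemmas 4.1, 4.2 and 4.3 in $G-S$. This gives a set $X_S$ and a space $C_S$. If $|S|<d$, we add $S\cup\{x\}$ to $\mathcal S$ for each $x\in X_S$. As $|\mathcal S|\le(1+h2^{pt})^d$, the number of extractions is bounded.

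Now fix $Y$, and choose a maximal $S\in\mathcal S$ with $S\subseteq Y$. Then $Y\setminus S$ avoids $X_S$. We replace $G$ by $G-S$ and $Y$ by $Y\setminus S$, which shifts both sides of (2) by the same constant. Write $C=C_S$.

*Few members are touched.* Let $J$ be the set of members disjoint from $Y$, and use their nodes as roots. Let $J^\circ$ consist of the members of $J$ that contain no touched root. These are separate from $Y$. By Lemma 4.1, at most $d+(d+1)t$ members lie outside $J^\circ$, and at most $s=p(d+1)t$ roots are touched. Lemma 3.3 gives a space $C'$ of dimension at most $q'=d^2(s+1)^2$ that covers $(Y,P_j)$ for every $j\in J^\circ$.

*Few members interact with $Y$ outside $C$.* Call $j\in J^\circ$ *bad* if there are $\theta_j$ and

$$\xi_j\in\bigl(U_{\theta_j}(P_j)\cap U_{\theta_j}(Y)\bigr)\setminus\bigl(C+U_{\theta_j}(\emptyset)\bigr).$$

After adding an element of $U_{\theta_j}(\emptyset)$, we may assume $\xi_j\in C'$.

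Suppose that five bad members share the same vector $\xi$, and let $\theta$ be the smallest of their five thresholds. Then $\xi\in U_\theta(P_j)$ for all five. Lemma 4.2 gives $\xi\in C+U_\theta(\emptyset)$, which is a contradiction for the member with $\theta_j=\theta$. Hence at most $4\cdot2^{q'}$ members are bad.

*Comparison.* Let $P$ be separate from $Y$. The natural map

$$\frac{C_\theta(P)\cap C_\theta(Y)}{C_\theta(\emptyset)}\longrightarrow\frac{U_\theta(P)\cap U_\theta(Y)}{U_\theta(\emptyset)}$$

is injective. It is surjective for every $\theta$ if $P=P_j$ with $j\in J^\circ$ not bad. By Lemma 2.2,

$$f(Y\cup P)\ge\varphi_Y(P)+\kappa,\qquad\text{where }\kappa=f(Y)-f(\emptyset)-\sum_\theta\gamma_\theta\dim C_\theta(\emptyset),$$

and equality holds for those members. For each of them on the side of $i$ given by Lemma 4.3, we get

$$f(Y\cup P_j)=\varphi_Y(P_j)+\kappa\le\varphi_Y(P_i)+\kappa\le f(Y\cup P_i).$$

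The theorem follows with $\eta=d+(d+1)t+4\cdot2^{q'}$. ∎

## 5. ALGORITHMS

### 5.1 Excluded Topological Minors

Theorem 4.4 can only exchange a part of a solution that is separate from the rest. To expose such parts, we use the low tree-depth colorings of Nešetřil and Ossona de Mendez [2008], in the following form.

*A graph without a subdivision of $K_h$ can be colored with $\chi(d,h)$ colors, in time $g_0(d,h)\,n^{O(1)}$, so that any $d$ color classes induce a subgraph of tree-depth at most $d$. Here $\chi$ and $g_0$ are computable.*

We only need the consequence that such a subgraph has no path on $2^d$ nodes.

**Theorem 5.1.** *Given $h$ and a graph without a subdivision of $K_h$, the AKCT with $k=n-1-d$ can be solved deterministically in $g(d,h)\,n^{O(1)}$ steps, where $g$ is computable and the exponent is an absolute constant. The weights are arbitrary reals, and they are only added, subtracted and compared.*

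*Proof.* Compute the coloring. An optimal set $D$ lies in a union $B$ of at most $d$ color classes, and we try all such unions. For a fixed $B$, we shrink $B$ to bounded size without changing

$$\min\{f(D):D\subseteq B,\ |D|=d\},$$

and then enumerate its $d$-subsets. The graph $G$ itself is never modified.

Take a depth-first search forest of $G[B]$, and join its trees under a virtual root. Its height is at most $2^d$. Every edge of $G[B]$ joins a node to one of its ancestors, and this remains true when whole subtrees are removed from $B$.

We process the levels from the bottom up. Suppose that all subtrees rooted at the next lower level have at most $p$ nodes. Let $u$ be a node with more than $N^*$ children, where $N^*=N^*(d,p,h)$ is large enough for the following extractions.

Select many children of $u$ whose subtrees $T_1,T_2,\dots$ have the same size $p'\le p$. Number the nodes of each subtree from $1$ to $p'$, and let $T_j[I]$ be the set of nodes of $T_j$ with numbers in $I$. Let $A\subseteq B$ consist of $u$ and its ancestors, excluding the virtual root.

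For each $S\subseteq A$ and each nonempty $I\subseteq\{1,\dots,p'\}$ in turn, apply Theorem 4.4 in $G-S$ to the sequence $(T_j[I])_j$, and keep only the selected children. We choose $N^*$ so that $2(\eta+d+1)+1$ children survive. Let $T_i$ be the middle subtree, and remove it from $B$.

To see that this is safe, consider a $d$-set $D\subseteq B$ with $D\cap T_i=T_i[I]\ne\emptyset$. Put $S=D\cap A$ and $Y=D\setminus(S\cup T_i)$. All neighbors of $T_i$ in $B\setminus T_i$ lie in $A$, so $Y$ is separate from $T_i[I]$.

Theorem 4.4 in $G-S$ selects one side of $i$. That side has $\eta+d+1$ surviving children. At most $\eta$ of them violate (2), and at most $d$ have subtrees that meet $D$. For any other child $j$ on that side, the set

$$D'=(D\setminus T_i)\cup T_j[I]$$

has $d$ nodes, avoids $T_i$, and satisfies $f(D')\le f(D)$.

We repeat this until every node of the level has at most $N^*$ children. The subtrees rooted at this level then have at most $1+N^*p$ nodes. After the last level, $|B|$ is bounded by a computable function of $d$ and $h$. There are at most $n$ removals for each initial set $B$, which gives the stated running time. ∎

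The theorem applies to planar graphs with $h=5$, and to graphs of maximum degree $\Delta$ with $h=\Delta+2$.

### 5.2 Bounded Degree

The function $g$ above arises from iterated Ramsey numbers. For small degrees and small integer weights, a single-exponential bound is possible. We combine random separation [Cai et al. 2006] with a determinant sieve in the style of Eiben et al. [2024].

**Theorem 5.2.** *Let $G$ have maximum degree $\Delta$ and integer edge weights of absolute value at most $W$, where $W\ge1$. The optimal value of the KCT can be computed with probability at least $3/4$ in time $2^{O(d\Delta)}(nW)^{O(1)}$.*

*Proof.* Treating components separately, we may assume that $G$ is connected. Let $T$ be its minimum spanning tree with respect to the ranks. Let $M$ be the matrix over $\mathbb F_2$ whose rows are the fundamental cycles of the edges in $E\setminus T$.

For $L\subseteq E\setminus T$, the rows in $L$ form a basis of $\mathcal Z(T\cup L)$. So for an edge set $X$ with $|X|=|L|$, the submatrix $M[L,X]$ is nonsingular exactly if $X\subseteq T\cup L$ and $(T\cup L)\setminus X$ is a spanning tree. If $G-X$ is connected, its minimum spanning tree contains $T\setminus X$ and therefore has this form.

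Color the nodes red or blue, independently and uniformly. With probability at least $2^{-d(\Delta+1)}$, a fixed optimal set $D$ is a union of red components. For each red component $K$ with at most $d$ nodes, let $E_K$ be the set of edges with an end in $K$. Obtain $X_K$ from $E_K$ by removing a spanning tree of $K$ and one edge that leaves $K$.

Let $\mathcal K$ be a collection of such components with union $D$, and put $X=\bigcup_{K\in\mathcal K}X_K$. Then $G-X$ is $G-D$ with pendant trees attached. Hence a minimum spanning tree of $G-D$ has weight

$$w(T)-\sum_{K\in\mathcal K}w(E_K)+\min\{w(L):|L|=|X|,\ \det M[L,X]\ne0\},\tag{3}$$

and no such $L$ exists if $G-D$ is disconnected.

For each $q\in\{0,\dots,d\Delta\}$, take indeterminates $\tau,\mu,\lambda_K$ and a matrix $Z$ of indeterminates with $q$ rows and columns indexed by $E\setminus T$. Work in characteristic two, with commuting variables $x_1,\dots,x_q$ subject to $x_i^2=0$. Define

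$$\Lambda_e=\sum_{e'\in E\setminus T}M_{e'e}\,\tau^{w(e')}\sum_{i=1}^qZ_{ie'}x_i,
\qquad
\Phi=\prod_K\Bigl(1+\lambda_K\,\mu^{|K|}\,\tau^{-w(E_K)}\prod_{e\in X_K}\Lambda_e\Bigr).$$

In characteristic two, the coefficient of $x_1\cdots x_q$ in a product of $q$ linear forms is their determinant. By the Cauchy–Binet formula, the coefficient of $\mu^dx_1\cdots x_q$ in $\Phi$ is therefore

$$\sum_{\mathcal K,L}\Bigl(\prod_{K\in\mathcal K}\lambda_K\Bigr)\det Z[\,\cdot\,,L]\,\det M[L,X]\;\tau^{\,w(L)-\sum_{K\in\mathcal K}w(E_K)},$$

summed over all pairs with $|D|=d$ and $|X|=|L|=q$. Different pairs share no monomial in $\lambda$ and $Z$, so they do not cancel. By (3), the least exponent of $\tau$ over all $q$, plus $w(T)$, is the best value of a $d$-set that is a union of red components.

Substitute random elements of a field of characteristic two, with at least $2d(\Delta+1)$ elements, for $\lambda$ and $Z$. The relevant coefficient has degree at most $d(\Delta+1)$. By the Schwartz–Zippel lemma, it stays nonzero with probability at least $1/2$. The result is never below the optimum.

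Expanding $\Phi$ one linear form at a time takes $2^q(nW)^{O(1)}$ steps. We return the best value found in $2^{d(\Delta+1)+2}$ independent trials, which fails with probability at most $e^{-2}$. ∎

On grids with polynomially bounded integer edge weights, the optimal value is thus computable in randomized polynomial time for all $k\ge n-O(\log n)$.

## 6. LIMITS OF TRACTABILITY

Let $\mathcal C$ be a subgraph-closed class to which Theorem 5.1 applies for no fixed $h$. Then $\mathcal C$ contains a subdivision of every graph. As in [Pilipczuk et al. 2022], a hardness proof additionally needs efficient access to these subdivisions. The reduction below adapts the folklore one from Vertex Cover to Steiner Tree.

**Theorem 6.1.** *Suppose that, given any graph, one can construct in polynomial time a subdivision of it that belongs to $\mathcal C$, with the original nodes identified. Then the KCT on $\mathcal C$ is W[1]-hard in $d$, even for edge weights in $\{0,1\}$. Under the Exponential Time Hypothesis, it has no algorithm with running time $g(d)\,n^{o(d)}$ for any computable $g$.*

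*Proof.* Both conclusions are known for deciding whether a graph $H$ has an independent set of size $d$ [Downey and Fellows 1995; Chen et al. 2006]. Add to $H$ an apex adjacent to all its nodes, and subdivide every edge $d+1$ times. Let $G\in\mathcal C$ be a subdivision of the result. Give weight 1 to the edges at $V(H)$ and weight 0 to all others.

The spanning subgraph of weight-0 edges has $\nu=|V(H)|+|E(H)|+1$ components. These are the nodes of $H$, one path for each edge of $H$, and a tree around the apex. Components of the last two kinds have more than $d$ nodes. After deleting a $d$-set $D$, at least $\nu-|D\cap V(H)|$ components therefore remain.

If $G-D$ is connected, its minimum spanning tree weighs one less than the number of these components. A weight of at most $\nu-d-1$ is thus attained exactly if $D\subseteq V(H)$ and $G-D$ is connected. For $D\subseteq V(H)$, connectivity means that the path of every edge of $H$ keeps one of its two end nodes. This is the case exactly if $D$ is independent. ∎

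Under the Exponential Time Hypothesis, the exponent of the enumeration suggested by Remark 6.1 of Chimani et al. [2009] is therefore optimal on general graphs, up to a constant factor. The hard instances are 2-degenerate, so having few edges does not help by itself.

## 7. CONCLUSION

Among subgraph-closed classes, excluding a topological minor is the dividing line for k-cardinality trees that omit few nodes, subject to FPT ≠ W[1] and the constructibility condition of Theorem 6.1. On the tractable side, neither the weights nor the degrees need to be restricted.

Theorem 5.1 is a classification result and is not meant to compete with Branch-and-Cut in practice. We do not know whether planar graphs admit a running time of $2^{O(d)}n^{O(1)}$. It would also be useful for the metaheuristics to know whether the best exchange of $d$ nodes of a given tree for $d$ outside nodes can be found in FPT time on these graphs. Our proof does not cover such exchanges, because an insertion can repair a distant deletion, whereas the interaction term in Lemma 2.2 is never negative.
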